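# Relative Likelihood on Infinite Sets of Worlds: Representation, Completeness, and Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern showed that, on a finite algebra of events with enough duplicate worlds, the likelihood relations underlying default reasoning are those induced by partial orders on worlds. Under the standard rule for comparing infinite sets, this fails for infinite algebras, and the first-order logic validates unwanted principles about lotteries. We give a first-order definable rule that removes both defects, yet agrees with the standard rule on every preorder that contains no infinite binary tree. Under this rule, every irreflexive, orderly, qualitative relation that ranks nonempty events above the empty one, on any algebra, is induced by a partial order after duplicating worlds. It follows that Halpern's three likelihood axioms, added to constant-domain quantified S5 with world-independent comparisons, are strongly complete for partial orders.

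We also study all first-order rules that validate these axioms, extend the order on worlds, and consult only the worlds being compared. They all coincide on total preorders and on preorders without infinite ascending chains. We characterize the preorders on which one of them can model a crooked lottery, and show that only the standard rule is invariant under bounded morphisms.

## 1. Introduction

A preorder on worlds says which worlds are at least as likely as which others. To compare events, it must be lifted to sets of worlds. Halpern (1997), building on Lewis (1973), studied a lifting $\succ^s$ whose central feature is the *qualitative* property:

$$(V_1\cup V_2)\rhd V_3 \text{ and } (V_1\cup V_3)\rhd V_2 \quad\text{imply}\quad V_1\rhd (V_2\cup V_3).$$

This property is what makes a likelihood relation obey the rules of default reasoning of Kraus, Lehmann, and Magidor (1990); see Friedman and Halpern (2001). Halpern's Theorem 2.10 supplies a converse for finite algebras: subject to mild conditions, and given enough copies of each world, every qualitative strict order is $\succ^s$ for some order on worlds.

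The converse fails for infinite algebras, and the failure matters as soon as the language has quantifiers. Consider a lottery with one favorite and infinitely many outsiders. The favorite is more likely to win than any given outsider, but it is more likely still that some outsider wins. This is a version of the *crooked lottery* of Friedman, Halpern, and Koller (2000). A qualitative relation can describe it, but no preorder can under $\succ^s$. Examples of this kind led those authors to prefer plausibility measures, which compare events directly, as a semantics for first-order default reasoning.

Is the limitation due to orders on worlds, or to the rule used to lift them? We show that, for partial orders, it is due to the rule. We consider *first-order liftings*: rules, given by one first-order sentence about the worlds being compared, that extend the strict order on worlds and are irreflexive, orderly, and qualitative. Our results are as follows.

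- There is a first-order lifting $\succ^c$ for which Halpern's representation theorem holds on **every algebra of sets**, given enough duplicate worlds. It equals $\succ^s$ unless the preorder contains an infinite binary tree.
- Under $\succ^c$, the first-order logic of relative likelihood needs **no likelihood axioms beyond the propositional ones**, apart from the statement that comparisons do not depend on the current world. The background logic is constant-domain quantified S5.
- Both incomparability and infinite ascending chains are needed. If either is absent, every first-order lifting equals $\succ^s$. We also determine exactly which preorders admit the crooked lottery under some first-order lifting.
- The rule $\succ^s$ is the only first-order lifting invariant under bounded morphisms. Among first-order liftings, that invariance must therefore be given up to obtain completeness.

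Section 2 defines the new lifting and states the representation theorem. Section 3 treats the logic, and Section 4 the uniqueness results. Sections 5 and 6 discuss earlier work and what remains open. The longer proofs are collected in Appendix A.

## 2. From Preorders on Worlds to Orders on Infinite Sets

Let $\succeq$ be a preorder on $X$, with strict part $\succ$. Subsets always carry the induced preorder. Two points are *tied* if each is $\succeq$ the other, and *compatible* if they have a common upper bound. The preorder is *directed* if any two points are compatible. An *antichain* is a set of pairwise incomparable points.

The *cone* of $x$ is ${\uparrow}x=\{y\in X:y\succeq x\}$. A set is *dense* if it meets every cone, and *nowhere dense* if every cone contains a cone that misses it. To check that $V$ is nowhere dense, it suffices to examine the cones of points of $V$.

Halpern defines $U\succ^sV$ to mean that $U\neq\emptyset$ and each $v\in V$ has some $u\in U$ with $u\succ v$ that *dominates* $V$, in the sense that no member of $V$ is strictly above $u$. Equivalently,

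$$U\succ^s V \quad\text{iff}\quad U\ne\emptyset \text{ and } V \text{ is nowhere dense in } U\cup V.$$

Indeed, a point above $v$ whose cone misses $V$ can serve as $u$. Conversely, suppose that $U\succ^sV$ and $u\succ v$ dominates $V$. If ${\uparrow}u$ contains some $v'\in V$, choose $u'\succ v'$. Then ${\uparrow}u'$ misses $V$.

A relation $\rhd$ on sets is *orderly* if $U\rhd V$, $U'\supseteq U$, and $V'\subseteq V$ imply $U'\rhd V'$. We use two facts about orderly qualitative relations (Halpern, 1997, Lemmas 2.4 and A.2):

$$U\rhd V_1 \text{ and } U\rhd V_2 \text{ imply } U\rhd (V_1\cup V_2); \qquad U\rhd V \text{ implies } (U-V)\rhd V. \tag{1}$$

**Definition 2.1:** A *lifting* assigns to every preordered set $W$ a relation $\rhd$ on $2^W$ such that

(a) $\rhd$ is irreflexive, orderly, and qualitative;

(b) $\{u\}\rhd\{v\}$ iff $u\succ v$;

(c) whether $U\rhd V$ holds depends only on the isomorphism type of $(U\cup V,\succeq,U,V)$.

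The lifting is *first-order* if there is a first-order sentence that, whenever $U\neq\emptyset$, holds in this structure exactly when $U\rhd V$. ∎

For every lifting, $U\rhd\emptyset$ iff $U\neq\emptyset$. Call $V\subseteq X$ *negligible in $X$* if $V=\emptyset$ or $X\rhd V$. By (1),

$$U\rhd V \quad\text{iff}\quad U\neq\emptyset \text{ and } V \text{ is negligible in } U\cup V. \tag{2}$$

**Lemma 2.2:** *The negligible sets of a lifting have the following properties.*

- **N1.** *The negligible subsets of $X$ form an ideal, which is proper if $X\neq\emptyset$.*
- **N2.** *If $V$ is negligible in $X$ and $X\subseteq Y$, then $V$ is negligible in $Y$.*
- **N3.** *If $V$ and $B$ are negligible in $X$, then $V-B$ is negligible in $X-B$.*

*Nowhere density satisfies N1–N3. Any isomorphism-invariant notion that satisfies N1–N3 and agrees with nowhere density on finite preorders defines a lifting by (2).*

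**Proof:** In Appendix A. ∎

In particular, $\succ^s$ is a first-order lifting. We now define another.

Call two worlds *rivals* if they are incompatible. Passing to a more likely world can create new rivals, as when we choose one branch of a tree. If it creates none, the improvement closes off no alternative, and we say that the second world supersedes the first. The new rule discounts superseded worlds before applying the old one.

**Definition 2.3:** For $x,y\in X$, write $x\sqsubseteq_X y$ if $x\preceq y$ and every $z\succeq x$ is compatible with $y$ in $X$. A subset of $X$ is *superseded* if it is nowhere dense with respect to $\sqsubseteq_X$. We write $U\succ^cV$ if $U\neq\emptyset$ and, in $X=U\cup V$, the set $V$ is the union of a nowhere dense set and a superseded set. ∎

The relation $\sqsubseteq_X$ is a preorder. For transitivity, let $x\sqsubseteq_X y\sqsubseteq_X z$ and $w\succeq x$. A common upper bound of $w$ and $y$ is compatible with $z$, and hence so is $w$.

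By *the binary tree* we mean the set of finite binary strings ordered by extension, with longer strings higher.

**Example 2.4:** Replace each node $s$ of the binary tree by a chain $v_s\prec u_s$, so that $u_s\prec v_{s0}$ and $u_s\prec v_{s1}$. Let $U$ consist of the $u_s$ and $V$ of the $v_s$. Both sets are dense, so $\succ^s$ ranks neither above the other. However, $v_s\sqsubseteq u_s$, while the $\sqsubseteq$-cone of $u_s$ is $\{u_s\}$. Thus $U\succ^cV$.

This order embeds in the binary tree, as the set of strings $t$ and $t0$ with $t\in\{00,01\}^*$. ∎

**Proposition 2.5:** *The rule $\succ^c$ is a first-order lifting that contains $\succ^s$. The two agree on all subsets of $W$ iff $W$ has no suborder isomorphic to the binary tree.*

**Proof:** In Appendix A. ∎

Nothing changes, then, if $W$ has no infinite antichain or no infinite strictly ascending chain. Nevertheless, the change suffices to remove the finiteness hypothesis from Halpern's theorem.

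**Theorem 2.6:** *Let $\mathcal F$ be any algebra of subsets of $W$. Let $\rhd$ be an irreflexive, orderly, qualitative relation on $\mathcal F$ such that $U\rhd\emptyset$ for all nonempty $U\in\mathcal F$. If every nonempty member of $\mathcal F$ has at least $\kappa=\max(|\mathcal F|,\aleph_0)$ elements, then there is a partial order on $W$ for which $\succ^c$ and $\rhd$ agree on $\mathcal F$.*

**Proof:** In Appendix A. The idea is to describe $\rhd$ on each finite subalgebra by a family of finite chains, and to stack these chains along a tree of larger and larger subalgebras. Supersession compares $U$ and $V$ within each chain. Nowhere density discards the chains whose subalgebras do not yet contain $U$ and $V$. ∎

The conditions on $\rhd$ are necessary, since every lifting satisfies them. The cardinality condition can always be met by replacing $W$ with $W\times\kappa$, which only duplicates existing worlds.

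Sometimes even that is unnecessary. Let $W$ consist of all truth assignments to an infinite set $\Phi$ of primitive propositions, and let $\mathcal F$ consist of the sets defined by formulas. Then $|\mathcal F|=|\Phi|$ and every nonempty member of $\mathcal F$ has $2^{|\Phi|}$ elements. So the theorem applies with exactly one world per truth assignment.

## 3. A First-Order Logic of Relative Likelihood

Fix a relational vocabulary of any cardinality. Formulas are built from atomic formulas, including equalities, using the Boolean connectives, quantifiers, and $\gg$. Arbitrary nesting is allowed.

A structure $M=(W,\succeq,D,\pi)$ has a nonempty preordered set $W$ of worlds, a nonempty domain $D$, and an interpretation $\pi(w)$ over $D$ for each world $w$. For an assignment $g$ of elements of $D$ to the variables, let $[\![\varphi]\!]_g$ be the set of worlds where $\varphi$ holds. Given a lifting $\rhd$, the only nonclassical clause is

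$$(M,w,g)\models\varphi\gg\psi \quad\text{iff}\quad [\![\varphi]\!]_g\rhd[\![\psi]\!]_g.$$

Following Halpern, we let $K\varphi$ abbreviate $\neg(\neg\varphi\gg\mathit{false})$. It says that $\varphi$ holds at every world.

The system $\mathrm{AX}^{fo}$ has the following components, applied to all formulas. L2–L4 are Halpern's axioms, with his numbering.

- **QS5.** The axioms and rules of constant-domain quantified S5 with rigid identity, with $K$ as the modality.
- **Abs.** $(\varphi\gg\psi)\Rightarrow K(\varphi\gg\psi)$.
- **L2.** $\neg(\varphi\gg\varphi)$.
- **L3.** $((\varphi_1\vee\varphi_2)\gg\varphi_3)\wedge((\varphi_1\vee\varphi_3)\gg\varphi_2)\Rightarrow(\varphi_1\gg(\varphi_2\vee\varphi_3))$.
- **L4.** $K(\varphi\Rightarrow\varphi')\wedge K(\psi'\Rightarrow\psi)\wedge(\varphi\gg\psi)\Rightarrow(\varphi'\gg\psi')$.

**Theorem 3.1:** *$\mathrm{AX}^{fo}$ is sound under every lifting. Under $\succ^c$ it is strongly complete: every consistent set of sentences holds at a world of some partially ordered structure.*

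**Proof:** QS5 is sound because $K$ quantifies over all worlds, and Abs because the clause for $\gg$ does not mention $w$. L2–L4 express Definition 2.1(a). Completeness is derived from Theorem 2.6 in Appendix A. ∎

Thus a sentence is valid under $\succ^c$ exactly when it is valid under all liftings.

**Example 3.2:** Let $\mathit{Fav}$ say that the favorite wins, and $\mathit{Wins}(x)$ that the outsider $x$ wins. Put

$$\mathit{Crooked} \;=\; \forall x(\mathit{Fav}\gg \mathit{Wins}(x))\;\wedge\;((\exists x\,\mathit{Wins}(x))\gg \mathit{Fav}).$$

Under $\succ^s$, the first conjunct puts a $\mathit{Fav}$-world above every world where an outsider wins. The $\mathit{Fav}$-worlds are then dense among the worlds where someone wins, so the second conjunct fails. Hence $\mathit{Crooked}$ is unsatisfiable under $\succ^s$, however many copies of worlds we allow.

Under $\succ^c$ it holds in Example 2.4. Let $D$ be the set of binary strings, let $\mathit{Fav}$ hold exactly on $V$, and let $\mathit{Wins}(s)$ hold exactly at $u_s$. So Theorems 2.6 and 3.1 both fail with $\succ^s$ in place of $\succ^c$. ∎

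## 4. When Is the Lifting Determined?

One might suspect that Definition 2.1 is so permissive that almost any behavior on infinite sets can be arranged. For first-order liftings this is far from true.

Call a nonempty preorder $Z$ *narrow* if for every $x\in Z$ there is $y\succeq x$ such that every $z\in Z$ satisfies $z\succeq x$ or $z\preceq y$. Total preorders are narrow, as we can take $y=x$. In particular, the cone of a maximal element is narrow. The product order on $\mathbb N\times\mathbb N$ has no narrow cone.

**Theorem 4.1:** *Let $\rhd$ be a first-order lifting.*

*(a) If $A$ is a nonempty antichain and every member of $V$ is strictly below a member of $A$, then $A\rhd V$.*

*(b) If $V\subseteq X$ is dense in some narrow cone of $X$, then $V$ is not negligible in $X$.*

**Proof:** In Appendix A. ∎

**Corollary 4.2:** *Every first-order lifting agrees with $\succ^s$ on all total preorders, and on all preorders with no infinite strictly ascending chain.*

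**Proof:** Let $U$ and $V$ be nonempty and $X=U\cup V$. In either case, every cone of $X$ contains a narrow cone. If $V$ is not nowhere dense, it is therefore dense in a narrow cone, and Theorem 4.1(b) rules out $U\rhd V$.

If $V$ is nowhere dense, apply Theorem 4.1(a). In the total case, let $A$ consist of one point whose cone misses $V$. In the other case, let $A$ contain one point from each class of tied maximal elements of $X$. Since $A\subseteq U$, we get $U\rhd V$. ∎

So Lewis's rule for total preorders is forced, and no first-order lifting can model the crooked lottery on them. The next theorem locates the boundary exactly.

**Theorem 4.3:** *For a nonempty preordered set $W$, the following are equivalent.*

*(a) Every nonempty subset of $W$ has a narrow cone.*

*(b) On subsets of $W$, every first-order lifting is contained in $\succ^s$.*

*(c) Under every first-order lifting, $\mathit{Crooked}$ is false in every structure based on $W$.*

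*These conditions hold whenever there is a finite bound on the size of antichains in $W$.*

**Proof:** In Appendix A. ∎

Finally, we identify what distinguishes $\succ^s$. A map $f:Y\to X$ is a *bounded morphism* if $f({\uparrow}y)={\uparrow}f(y)$ for all $y$. A lifting is *invariant under bounded morphisms* if, for every surjective such $f$, we have $U\rhd V$ iff $f^{-1}(U)\rhd f^{-1}(V)$. Such a lifting cannot, for instance, distinguish an order from its unraveling into a forest.

**Theorem 4.4:** *The rule $\succ^s$ is the only first-order lifting invariant under bounded morphisms.*

**Proof:** In Appendix A. ∎

## 5. Related Work

The closest work is that of Halpern (1997) and Friedman, Halpern, and Koller (2000). The latter prove that the propositional rules of default reasoning, together with standard quantifier axioms, are complete for qualitative plausibility structures and, in essentially the same form, for $\epsilon$-semantics. They also show that preferential structures, with the usual truth condition, validate more. Theorem 3.1 gives a completeness result of the first kind for partial orders. Their setting differs from ours in allowing nonrigid function symbols and nonempty events of least plausibility. We retain Halpern's convention that $K$ ranges over all worlds. Our tree of finite approximations plays a role similar to that of the limit in $\epsilon$-semantics.

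The representation theorem of Kraus, Lehmann, and Magidor (1990) covers infinite propositional languages, but it assumes that the space of worlds is compact. For a general algebra, this amounts to admitting ultrafilters as new worlds. That is unsuitable for quantifiers, since an ultrafilter can contain "some outsider wins" while containing none of its instances. Theorem 2.6 uses only the given worlds.

Versions of the usual truth condition for partial orders appear in Burgess (1981), Lewis (1981), and Boutilier (1994). Swanson (2011) criticizes its treatment of incomparability and proposes alternatives based on maximal antichains and cutsets. Harrison-Trainor, Holliday, and Icard (2017) change the lifting on finite sets to obtain the logic of imprecise probability, giving up the union property. Chang (2026) studies first-order definable lifting schemes, which may quantify over all worlds, and shows that it is undecidable whether one preserves preorders.

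Several of our tools are borrowed. Having the same rivals is the equivalence behind the separative quotient used in forcing (Jech, 2003). Lemma A.1 is a form of the decomposition of path-independent choice functions into linear orders (Aizerman & Malishevski, 1981). Lemma A.2 is a preservation argument in the tradition of Lyndon (1959) and Otto (2000). We include proofs of the versions we need.

## 6. Conclusion

With a suitable first-order lifting and duplication of worlds, partial orders capture qualitative likelihood on arbitrary algebras, and their first-order logic acquires no extra principles about lotteries. No first-order lifting achieves this for total preorders. The difference between partial and total orders that Halpern identified is therefore much greater for infinite sets than for finite ones.

Theorem 4.3 says where the crooked lottery can be modeled, but not which classes of orders support full completeness. In particular, we do not know whether some first-order lifting makes $\mathrm{AX}^{fo}$ complete for directed orders.

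## Appendix A. Proofs

### Proof of Lemma 2.2

N1 follows from (1), orderliness, and irreflexivity. N2 follows from orderliness and Definition 2.1(c). For N3, assume $X\neq\emptyset$. By (1) we have $(X-(V\cup B))\rhd(V\cup B)$, and hence $(X-B)\rhd(V-B)$.

Nowhere density clearly satisfies N1. For N2, suppose that the cone of $y\in Y$ contains $v\in V$. Choose $x\succeq v$ in $X$ whose cone in $X$ misses $V$. Its cone in $Y$ also misses $V$. For N3, every point of $X-B$ lies below a point whose cone misses $V\cup B$, and that point belongs to $X-B$.

For the last claim, define $\rhd$ by (2). Irreflexivity follows from N1. Suppose that $U\rhd V$, $U'\supseteq U$, and $V'\subseteq V$. By N3 with $B=V-V'$, the set $V'$ is negligible in $(U\cup V)-B\subseteq U'\cup V'$. So $U'\rhd V'$ by N2.

The premises of the qualitative property make $V_2$ and $V_3$ negligible in the nonempty set $V_1\cup V_2\cup V_3$. By N1, their union is negligible and $V_1\neq\emptyset$. Conditions (b) and (c) of Definition 2.1 are immediate. ∎

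### Proof of Proposition 2.5

Call $x\in X$ *good for $V$* if $V\cap{\uparrow}x$ is superseded in $X$. The good points form an upward closed set $O$.

We claim that $V$ is a union as in Definition 2.3 iff $O$ is dense. If $V$ is such a union, any point whose cone misses the nowhere dense part is good. Conversely, if $O$ is dense, then $V-O$ is nowhere dense. Each $v\in V\cap O$ has some $y\sqsupseteq_X v$ whose $\sqsubseteq_X$-cone misses $V$, so $V\cap O$ is superseded. This proves the claim. Since $\sqsubseteq_X$ is first-order definable, so is $\succ^c$.

We also need the following observation.

$(*)$ *If $x\in X\subseteq Y$ and $X$ is dense in the cone of $x$ in $Y$, then $\sqsubseteq_X$ and $\sqsubseteq_Y$ agree on $X\cap{\uparrow}x$.*

This holds because both the point $z$ in Definition 2.3 and the required common upper bound can be moved upward into $X$.

*N1.* Subsets and finite unions are handled separately for the two kinds of set in Definition 2.3. Every point good for $V$ has a point outside $V$ above it. Thus the complement of a negligible set is dense, and the ideal is proper.

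*N2.* Let $V$ be negligible in $X\subseteq Y$, and let $y\in Y$. If a cone above $y$ misses $V$, its base is good. Otherwise $V$ is dense in ${\uparrow}y$, and we can choose $x\succeq y$ in $X$ that is good for $V$ in $X$. Then $V\cap{\uparrow}x$ is nowhere dense in $(X\cap{\uparrow}x,\sqsubseteq_X)$. By $(*)$, this is a suborder of $(Y,\sqsubseteq_Y)$. So $x$ is good in $Y$, by N2 for nowhere density.

*N3.* Since $X-B$ is dense, $(*)$ shows that $\sqsubseteq_{X-B}$ is the restriction of $\sqsubseteq_X$. Densely many $x\in X-B$ are good for $V\cup B$ in $X$. For such an $x$, each $v\in(V-B)\cap{\uparrow}x$ has some $y\sqsupseteq_Xv$ whose $\sqsubseteq_X$-cone misses $V\cup B$. As $y\in X-B$, the point $x$ is good for $V-B$ in $X-B$.

Next, a nonempty preorder with no directed cone contains the binary tree. Indeed, having chosen $z_s$, choose incompatible $z_{s0},z_{s1}\succeq z_s$. Then $z_s\preceq z_t$ iff $t$ extends $s$.

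Suppose that $U\succ^cV$ but not $U\succ^sV$. Then $V$ is dense in the cone of some good point $x$ of $U\cup V$. On a directed cone inside ${\uparrow}x$, the relations $\sqsubseteq$ and $\preceq$ would coincide, making $V$ both dense and nowhere dense there. So ${\uparrow}x$ has no directed cone, and it contains the binary tree. Example 2.4 gives the converse. In particular, the two rules agree on finite preorders, and Lemma 2.2 shows that $\succ^c$ is a lifting. ∎

### Proof of Theorem 2.6

Assume $W\neq\emptyset$. Call an enumeration $A_1,\ldots,A_m$ of the atoms of a finite subalgebra *admissible* if $(A_i\cup\cdots\cup A_m)\rhd A_i$ holds for no $i$.

**Lemma A.1:** *Every finite subalgebra $\mathcal G$ of $\mathcal F$ has an admissible enumeration. For $U,V\in\mathcal G$ with $U\neq\emptyset$, we have $U\rhd V$ iff, in every admissible enumeration, the first atom contained in $U\cup V$ is disjoint from $V$.*

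**Proof:** Let $R$ be the union of the atoms not yet listed. Call an atom $A\subseteq R$ *available* if $R\rhd A$ fails. If $R\neq\emptyset$, some atom is available, since otherwise (1) gives $R\rhd R$. So any sequence of choices of available atoms extends to an admissible enumeration.

Suppose that $U\rhd V$ and that the first atom $A_i$ contained in $U\cup V$ lies in $V$. Orderliness gives $(A_i\cup\cdots\cup A_m)\rhd A_i$, so the enumeration is not admissible.

Now suppose that $U\rhd V$ fails, so that $V\neq\emptyset$. List available atoms disjoint from $U\cup V$ for as long as possible. When this stops, $R\supseteq U\cup V$. If no atom in $V$ were available, (1) would give $R\rhd B$ for $B=(R-U)\cup V$, and then $(R-B)\rhd B$. Since $R-B\subseteq U$, this would imply $U\rhd V$. Hence we can list an atom in $V$ next. ∎

Let $T$ consist of the nonempty finite sequences

$$t=((\mathcal G_1,e_1,i_1),\ldots,(\mathcal G_n,e_n,i_n)),$$

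where $\mathcal G_1\subseteq\cdots\subseteq\mathcal G_n$ are finite subalgebras, $e_j$ is an admissible enumeration for $\mathcal G_j$, and $i_j\in\{0,1\}$. Write $\mathcal G_t=\mathcal G_n$ and $e_t=e_n$.

There are at most $\kappa$ pairs $(t,A)$ with $A$ an atom of $\mathcal G_t$, and each such $A$ has at least $\kappa$ elements. By a recursion of length at most $\kappa$, choose distinct worlds $w_{t,A}\in A$. Put $w_{s,A}\prec w_{t,B}$ if $t$ properly extends $s$, or if $s=t$ and $B$ precedes $A$ in $e_t$. Make the remaining worlds mutually incomparable, and place them below all the chosen ones. This is a partial order. Let $C_t$ be the chain of worlds $w_{t,A}$.

Fix $U,V\in\mathcal F$. If $U=\emptyset$, neither relation holds, so assume otherwise and put $X=U\cup V$. Call $t$ *large* if $U,V\in\mathcal G_t$. Every sequence has a large proper extension, and extensions of large sequences are large.

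For large $t$, let $x_t$ be the greatest element of $X\cap C_t$. It is $w_{t,A}$, where $A$ is the first atom in $e_t$ contained in $X$. The points $x_t$ are dense in $X$.

For large $t$, $x\in X\cap C_t$, and $y\in X$ with $y\succeq x$, we have

$$x\sqsubseteq_X y \quad\text{iff}\quad y\in C_t. \tag{3}$$

If $y\in C_t$, then every point above $x$ is comparable with $y$. If $y\in C_{t'}$ for a proper extension $t'$, form $t''$ by appending to $t$ the next triple of $t'$ with its bit reversed. Then $x_{t''}\succeq x$, and $x_{t''}$ is incompatible with $y$. This proves (3). In particular, the $\sqsubseteq_X$-cone of $x_t$ is $\{x_t\}$.

Suppose that $U\rhd V$. By Lemma A.1, no $x_t$ lies in $V$. Each $v\in V\cap{\uparrow}x_t$ belongs to $C_{t'}$ for some large $t'$, and $v\sqsubseteq_Xx_{t'}$ by (3). So every $x_t$ is good for $V$, and $U\succ^cV$.

Suppose that $U\rhd V$ fails, and let $x\in X$. By Lemma A.1, we can choose a large $t$ with $C_t$ above $x$ and with $e_t$ such that $x_t\in V$. Since the $\sqsubseteq_X$-cone of $x_t$ is $\{x_t\}$, the point $x$ is not good. So $U\succ^cV$ fails. ∎

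### Proof of Theorem 3.1

We use the completeness of QS5 for constant-domain models in which $\Box$ ranges over all worlds (Kripke, 1959; Hughes & Cresswell, 1996). This semantics translates into two-sorted first-order logic, so compactness gives strong completeness for vocabularies of any size.

Let $\Gamma$ be consistent. For each formula $\theta$ of the form $\varphi\gg\psi$, with free variables $\bar x$, introduce a relation symbol $R_\theta$ of that arity. Let $\mathcal L^+$ be the modal language over the enlarged vocabulary, with primitive modality $\Box$. We translate in both directions.

- For a formula $\varphi$ of our language, $\varphi^+$ results from replacing each outermost subformula $\theta$ of this form by $R_\theta(\bar x)$.
- For $\alpha\in\mathcal L^+$, $\tau(\alpha)$ results from replacing $\Box$ by $K$ and $R_\theta(\bar y)$ by $\theta[\bar y/\bar x]$, renaming bound variables as needed.

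L4 and necessitation permit replacement of provable equivalents, so the renaming is harmless. Hence $\tau$ takes theorems of QS5 to theorems of $\mathrm{AX}^{fo}$, and $\tau(\varphi^+)$ is provably equivalent to $\varphi$.

The set of sentences $\alpha$ with $\Gamma\vdash\tau(\alpha)$ is therefore QS5-consistent. Let it hold at the world $w_0$ of a model $(W_0,D,\pi_0)$. By generalization and necessitation, any $\alpha$ for which $\tau(\alpha)$ is a theorem holds at all worlds under all assignments.

Write $|\varphi|_g$ for the set of worlds satisfying $\varphi^+$ under $g$. The preceding remark has the following consequences.

- Every theorem $\varphi$ has $|\varphi|_g=W_0$.
- $|K\varphi|_g$ is $W_0$ if $|\varphi|_g=W_0$, and is empty otherwise.
- $|\varphi\gg\psi|_g$ is $W_0$ or empty, by Abs.
- $(\varphi[\bar y/\bar x])^+$ and $\varphi^+[\bar y/\bar x]$ are equivalent throughout the model.

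By the last item, finitely many formulas with different assignments can always be rewritten to use a single assignment. So the sets $|\varphi|_g$ form an algebra $\mathcal F$. Define

$$|\varphi|_g\rhd|\psi|_g \quad\text{iff}\quad |\varphi\gg\psi|_g=W_0.$$

By L4, this is well defined and orderly. By L2 and L3, it is irreflexive and qualitative. If $|\varphi|_g\neq\emptyset$, then $|K\neg\varphi|_g=\emptyset$, which says that $|\varphi|_g\rhd\emptyset$.

Let $\kappa=\max(|\mathcal F|,\aleph_0)$, $W=W_0\times\kappa$, and $\pi(w,i)=\pi_0(w)$. Theorem 2.6 gives a partial order on $W$ such that $U\times\kappa\succ^cV\times\kappa$ iff $U\rhd V$, for all $U,V\in\mathcal F$.

Induction on formulas now gives $[\![\varphi]\!]_g=|\varphi|_g\times\kappa$. The Boolean and quantifier steps hold because $(\cdot)^+$ commutes with these operations and $D$ is unchanged. The step for $\gg$ holds by the choice of order. Thus $\Gamma$ holds at $(w_0,0)$. ∎

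### Proof of Theorem 4.1

Fix a first-order lifting. Let $X,Y$ be nonempty preorders, with $V\subseteq X$ and $B\subseteq Y$. In each round of the *game from $(X,V)$ to $(Y,B)$*, Spoiler does one of two things:

- he picks a point of $X-V$, and Duplicator answers with a point of $Y$; or
- he picks a point of $B$, and Duplicator answers with a point of $V$.

Duplicator survives as long as the chosen pairs form a partial isomorphism of preorders.

**Lemma A.2:** *There is $q\geq 1$ such that, whenever $V$ is negligible in $X$ and Duplicator can survive $q$ rounds, $B$ is negligible in $Y$.*

**Proof:** Suppose there is a counterexample for every $q$. Regard $(X,V)$ and $(Y,B)$ as one two-sorted structure. Negligibility is first-order. So is the statement $\delta_n(\bar x,\bar y)$ that Duplicator can survive $n$ more rounds from the position $(\bar x,\bar y)$.

By compactness, there is a structure in which $V$ is negligible, $B$ is not, and all the $\delta_n$ hold at the empty position. Every consistent theory in a finite vocabulary has a countable recursively saturated model (Barwise & Schlipf, 1976), so we may take the structure to be one.

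Since $\delta_{n+1}$ implies $\delta_n$, recursive saturation lets Duplicator answer any move while preserving all the $\delta_n$. Let Spoiler enumerate $X-V$ and $B$. We obtain an embedding $f:(X-V)\cup V_0\to Y$, where $V_0\subseteq V$ and $f(V_0)=B$. By N3, $V_0$ is negligible in $(X-V)\cup V_0$. By isomorphism invariance and N2, $B$ is negligible in $Y$, a contradiction. ∎

Fix this $q$. We need a finite preorder $Q$ into which any $q$ points of any preorder can be embedded *online*, that is, one at a time without revising earlier choices.

To construct it, work in the Fraïssé limit of the finite preorders, which realizes every one-point extension of each of its finite subsets (see Hodges, 1993). Start with $Q_0=\emptyset$. Let $Q_{n+1}\supseteq Q_n$ be a finite set realizing all one-point extensions of all subsets of $Q_n$. Obtain $Q$ from $Q_q$ by adding $q$ tied copies of each point.

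In the strategies below, repeated moves receive repeated answers.

**Part (a).** First choose a finite nonempty set $A'$ as follows: take $A'=A$ if $A$ is finite, and otherwise let $|A'|=2^{q+1}$. For $q$ rounds, Duplicator can match subsets of $A$ and $A'$ so as to preserve inclusion, emptiness, and being a singleton. With $r$ rounds left, she keeps corresponding cells of the two generated partitions either equal in size or both of size at least $2^{r+1}$.

Let $V'=\{(S,t):\emptyset\neq S\subseteq A',\ t\in Q\}$. Order $A'\cup V'$ by making $A'$ an antichain of maximal points and setting

$$(S,t)\prec a \text{ iff } a\in S, \qquad (S,t)\preceq(S',t') \text{ iff } S\supseteq S' \text{ and } t\preceq t'.$$

The set $V'$ is finite and each of its points is strictly below another point. It is therefore negligible, by Definition 2.1(b), N1, and N2.

Duplicator plays from $(A'\cup V',V')$ to $(A\cup V,V)$ as follows. She answers $a'\in A'$ by the $a$ for which $\{a\}$ matches $\{a'\}$. She answers $v\in V$ by $(S_v,t_v)$, where $S_v$ matches $\{a\in A:a\succ v\}$ and $v\mapsto t_v$ is an online embedding into $Q$.

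If $v\preceq v'$, then $S_v\supseteq S_{v'}$. So $v\preceq v'$ iff $(S_v,t_v)\preceq(S_{v'},t_{v'})$. The matching preserves the relations involving antichain points. By Lemma A.2, $V$ is negligible in $A\cup V$, which proves (a).

For part (b), let $Z^*$ denote $Z$ together with a new point $*$ that is incomparable with all of $Z$.

**Lemma A.3:** *If $V$ is negligible in $X$ and $Z$ is a cone of $X$, then $V\cap Z$ is negligible in $Z^*$. No nonempty preorder $Y$ is negligible in $Y^*$.*

**Proof:** The set $X-Z$ is downward closed, so we can add to $X$ a point $*$ strictly above $X-Z$ and incomparable with $Z$. By part (a) and N2, both $X-Z$ and $V$ are negligible in $X\cup\{*\}$. Now apply N3.

If $Y$ were negligible in $Y^*$, then (2) and orderliness would give $\{*\}\rhd\{y\}$ for $y\in Y$, contrary to Definition 2.1(b). ∎

**Part (b).** Suppose that $V$ is negligible in $X$ and dense in a narrow cone $Z$.

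*Case 1: $Z$ has a maximal element.* Its cone $C$ consists of tied points and contains some $v\in V$. By Lemma A.3, $\{v\}$ is negligible in $C^*$. By N2, we may enlarge $C$ to an infinite set of tied points. By symmetry and N1, every finite subset of $C$ is then negligible in $C^*$.

Split $C$ into two infinite parts. For a $q$-element set $F\subseteq C$ and either part $B$, Duplicator survives $q$ rounds from $(C^*,F)$ to $(C^*,B)$: she answers points of $B$ in $F$, points of $C-F$ in $C-B$, and $*$ by $*$. So both parts are negligible, contradicting Lemma A.3.

*Case 2: $Z$ has no maximal element.* By Lemma A.3, we may assume that $V\subseteq Z$ and that $V$ is negligible in $Z^*$. All our hypotheses are first-order, so we may also assume that $Z$ is countable. Note that narrowness implies that $Z$ is directed.

Construct $v_0\prec v_1\prec\cdots$ in $V$ as follows. Given $v_n$, choose $p\succ v_n$. Using narrowness twice, choose $p''\succeq p'\succeq p$ such that every point of $Z$ is $\succeq p$ or $\preceq p'$, and every point is $\succeq p'$ or $\preceq p''$. Choose $v_{n+1}\in V$ strictly above both $p''$ and the $n$th point of $Z$. Then

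$$x\not\succ v_n \text{ implies } x\preceq p'\prec v_{n+1}, \qquad y\not\prec v_{n+1} \text{ implies } y\succeq p'.$$

The sets $D_{2n}=\{x\in Z:x\prec v_n\}$ and $D_{2n+1}=\{x\in Z:x\not\succ v_n\}$ thus form an increasing sequence of downward closed sets with union $Z$. Each point of $D_j$ is $\preceq$ each point of $Z-D_{j+1}$. Let $h(x)$ be the least $j$ with $x\in D_j$. We have:

- $x\preceq y$ implies $h(x)\le h(y)$;
- $h(y)\ge h(x)+2$ implies $x\preceq y$;
- $x\prec v_n$ iff $h(x)<2n+1$, and $x\succ v_n$ iff $h(x)>2n+1$.

We now build a preorder covered by finitely many chains, each of which can play the role of the $v_n$. Let $Y=\mathbb N\times\{0,1\}\times Q$, and call the first two coordinates the *level* and the *side*. Put $(n,i,t)\preceq(m,j,t')$ if one of the following holds:

1. $m\ge n+2$;
2. $m=n+1$ and $i\ne j$;
3. $m\ge n$, $i=j$, and $t\preceq t'$.

This relation is transitive. If two consecutive steps raise the level by at least two, clause 1 applies. Otherwise, at least one step preserves both level and side, and clause 2 or 3 applies to the composite.

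Fix $r,i\in\{0,1\}$ and $t\in Q$. Let $b_n=(2n+1+r,i,t)$ and $B=\{b_n:n\in\mathbb N\}$. Duplicator plays from $(Z^*,\{v_n:n\in\mathbb N\})$ to $(Y^*,B)$ as follows.

- She answers $b_n$ by $v_n$, and $*$ by $*$.
- She answers a point other than $v_n$ that is tied with $v_n$ by an unused point other than $b_n$ that is tied with $b_n$.
- She answers any other $x$ by $(h(x)+r,\,1-i,\,t_x)$, where $x\mapsto t_x$ is an online embedding into $Q$.

For two points of the last kind, the first two properties of $h$ show that $x\preceq y$ iff the same holds of their images. Points on opposite sides of $Y$ are comparable exactly when their levels differ. So the third property of $h$ shows that the relations to $v_n$, and to the points tied with it, are preserved. Finally, the $b_n$ form a strictly increasing chain, as the $v_n$ do.

By Lemma A.2, $B$ is negligible in $Y^*$. As $r$, $i$, and $t$ vary, finitely many such sets cover all positive levels. Level $0$ is a finite set of nonmaximal points, so it too is negligible. Hence $Y$ is negligible in $Y^*$, contradicting Lemma A.3. ∎

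### Proof of Theorem 4.3

Assume (a), and let $V\subseteq X\subseteq W$. If $V$ is not nowhere dense in $X$, it is dense in some cone, and hence in some narrow cone. So (b) follows from Theorem 4.1(b).

If (b) holds, a structure based on $W$ that satisfies $\mathit{Crooked}$ under a first-order lifting also satisfies it under $\succ^s$. This is impossible by Example 3.2, so (c) holds.

For the remaining implication we need one more lifting. Call $V\subseteq Z$ *thin in $Z$* if for every $x\in Z$ there is $y\succeq x$ in $Z$ such that every $v\in V$ satisfies $v\succeq x$ or $v\preceq y$. A nonempty preorder is narrow iff it is thin in itself. The following facts are immediate.

- The thin subsets of a directed preorder are closed under subsets and finite unions.
- If $V$ is thin in $Z$, then $V\cap{\uparrow}x$ is thin in ${\uparrow}x$.
- If $Z_0$ is dense in $Z$, then $Z_0$ is directed iff $Z$ is, and a subset of $Z_0$ is thin in $Z_0$ iff it is thin in $Z$.

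Call a nonempty preorder *wide* if it is directed and has no narrow cone. Say that $x$ is *safe for $V$* if either $V\cap{\uparrow}x=\emptyset$, or ${\uparrow}x$ is wide and $V\cap{\uparrow}x$ is thin in it. The safe points form an upward closed set.

**Lemma A.4:** *Declaring $V$ negligible when its safe points are dense defines a first-order lifting.*

**Proof:** The condition is first-order. Finite preorders have no wide cones, so on them it is nowhere density. It remains to check N1–N3.

A point safe for two sets is safe for their union and for its subsets. The cone of a point safe for $V$ is never contained in $V$. This gives N1, and shows that complements of negligible sets are dense.

For N2, let $V$ be negligible in $X\subseteq Y$. As in Proposition 2.5, we need only consider a point $y\in Y$ in whose cone $V$ is dense. Choose $x\succeq y$ that is safe in $X$. Its cone in $X$ is wide and is dense in its cone in $Y$. By the facts above, the latter cone is also wide, and $V\cap{\uparrow}x$ is thin in it.

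For N3, densely many $x\in X-B$ are safe for both $V$ and $B$. If $V\cap{\uparrow}x=\emptyset$, such an $x$ remains safe in $X-B$. Otherwise ${\uparrow}x$ is wide, and both $V\cap{\uparrow}x$ and $B\cap{\uparrow}x$ are thin in it. The dense subset ${\uparrow}x-B$ is directed, and $(V-B)\cap{\uparrow}x$ is thin in it. If it had a narrow cone ${\uparrow}z-B$, then ${\uparrow}z$ would be a union of two thin sets, and hence narrow. So ${\uparrow}x-B$ is wide, and $x$ is again safe. ∎

Now suppose that some nonempty $X\subseteq W$ has no narrow cone. If $X$ has no directed cone, it contains the binary tree, and Examples 2.4 and 3.2 give a model of $\mathit{Crooked}$ on $W$ under $\succ^c$.

Otherwise $X$ has a wide cone. Let $Z$ be a countable elementary substructure of it. Then $Z$ is wide, so it is directed and has no maximal element. Choose a dense chain $V=\{v_0\prec v_1\prec\cdots\}$ in $Z$.

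Any dense totally preordered subset is thin: given $x$, take for $y$ a member of the subset above $x$. So $(Z-V)\rhd V$ under the lifting of Lemma A.4. Also, $V\rhd\{z\}$ for each $z\in Z$. Take $D=Z-V$, let $\mathit{Fav}$ hold exactly on $V$, and let $\mathit{Wins}(d)$ hold exactly at $d$. Then $\mathit{Crooked}$ holds. Thus (c) implies (a).

Finally, suppose that antichains in $W$ have bounded size. A nonempty subset cannot contain the binary tree, so it has a directed cone. By Dilworth's (1950) theorem, this cone is a finite union of totally preordered sets. After passing to a smaller cone, we may assume that each of these sets is dense or absent. The cone is then a finite union of thin sets, so it is narrow. ∎

### Proof of Theorem 4.4

A surjective bounded morphism $f$ restricts to one from $f^{-1}(U\cup V)$ onto $U\cup V$. Since it maps cones onto cones, $V$ is nowhere dense iff its preimage is. So $\succ^s$ is invariant.

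Let $\rhd$ be any invariant first-order lifting, let $U$ and $V$ be nonempty, and put $X=U\cup V$.

Suppose that $U\succ^sV$. Let $Y$ consist of the nonempty finite weakly increasing sequences in $X$, ordered by extension. The map $f$ sending a sequence to its last term is a surjective bounded morphism. Let $A$ consist of the minimal sequences $y$ such that ${\uparrow}f(y)$ misses $V$. This is an antichain contained in $f^{-1}(U)$.

A sequence ending in $V$ has an extension whose last term has a cone missing $V$, but it has no such initial segment. It therefore lies strictly below a member of $A$. Theorem 4.1(a) gives $f^{-1}(U)\rhd f^{-1}(V)$, so $U\rhd V$.

Conversely, suppose that $U\rhd V$ but $V$ is dense in a cone $Z$ of $X$. By Lemma A.3, $V\cap Z$ is negligible in $Z^*$. The same lemma shows that $V$ contains no cone, so $Z-V$ is also dense in $Z$.

Let $a$ and $b$ be distinct tied points. Map $V\cap Z$ to $a$, $Z-V$ to $b$, and $*$ to $*$. This is a bounded morphism from $Z^*$ onto $\{a,b\}^*$. By invariance, $\{a\}$ is negligible in $\{a,b\}^*$. But $\{a\}$ is dense in the narrow cone $\{a,b\}$, contradicting Theorem 4.1(b). ∎
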